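# Consistency of Consensus-Based Distributed Support Vector Machines: The Exact Number of Common Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the nonlinear distributed support vector machine of Forero, Cano and Giannakis classifies a query correctly. In that method, nodes agree only on a bias and on the values of their discriminant functions at $L$ common vectors. Let the network grow while each node holds a fixed number of examples in $\mathbb R^p$. For the Gaussian kernel and a wide class of smooth kernels, Bayes consistency for all bounded input densities is achievable if and only if $L\ge L^*(p)$, where $L^*(p)$ is the least number of lattice points in an explicit family of simplices. This number equals $1,1,3,5$ for $p=1,2,3,4$, and it is $(3\sqrt3/2)^p$ up to polynomial factors. Below the threshold, the network overlooks an entire class of a separable distribution, wherever the common vectors are placed. For one common vector and one example per node, consistency with a fixed kernel is characterized by the divergence of a potential.

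**Keywords:** support vector machine, distributed learning, consensus, Bayes consistency, log canonical threshold

## 1. Introduction

Kernel classifiers are awkward to train over a network whose nodes cannot share their examples, because a kernel discriminant function is normally described by the examples themselves. Forero et al. (2010) proposed a way around this difficulty. Each node keeps its own support vector machine (SVM), and consensus is enforced only at $L$ preselected *common vectors*. A message then consists of $L+1$ scalars, regardless of the amount of data.

To classify a query, the network includes it among the common vectors. Section 4.1 of that paper asserts that the resulting answer is the one the centralized SVM would give. However, a node can fit its examples with a function that vanishes at all common vectors, and its neighbors never see this function. It is therefore natural to ask how many common vectors are needed for the agreed answer to be right.

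Existing guarantees for *shared representations* do not settle this question. The collaborative regression of Predd et al. (2009) is exact when the shared points span the feature space, which must then be finite dimensional. The guarantees for shared random features (Richards et al., 2020) and shared public inputs (Park et al., 2024) let their number grow with the sample size. Gaussian process committees also combine local models at query points (Tresp, 2000; Cao and Fleet, 2014). Several are known to be inconsistent or suboptimal in particular regimes (Bachoc et al., 2017; Liu et al., 2018; Szabó and van Zanten, 2019), but we know of no exact threshold on the number of shared points.

Another line of work concerns *local averaging*. Predd et al. (2006) studied a growing network that answers a broadcast query, and showed that a purpose-built voting rule is consistent with one bit per node. Our threshold is thus a property of the consensus SVM, and is not an information-theoretic bound. The analysis will show that this SVM implicitly votes with singular weights like those of Shepard (1968). Weights $|x-\chi|^{-p}$ around a query $\chi$ are consistent in $\mathbb R^p$ (Devroye et al., 1998), and Wang and Scott (2022) extended this to manifolds. Here the singularity is dictated by the common vectors.

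For a vector $a$ with positive entries, define
$$\mathcal A(a):=\{\alpha\in\mathbb N_0^p:\ a^T\alpha<1\},\qquad L^*(p):=\min\{|\mathcal A(a)|:\ a_1+\dots+a_p=2\}.\tag{1}$$
The present paper establishes the following.

- **Failure below the threshold.** With fewer than $L^*(p)$ common vectors, there is a separable distribution on which the network gives every query the same label, with probability tending to one. This holds for all placements, all penalties and all bounded bandwidths. The centralized SVM is consistent on this distribution, so the asserted agreement fails even in sign.

- **Consistency with messages of fixed size.** With $L^*(p)$ common vectors clustered at the query, the unmodified optimization problem is Bayes consistent. Arbitrary label noise and any fixed number of examples per node are allowed.

- **An exact criterion for a single common vector.** Suppose the query is the only common vector, the kernel is fixed, and each node has one example. Then the Gaussian kernel is universally consistent on $[0,1]^p$ for $p\le2$. For $p\geq 3$, no continuous normalized kernel that separates points is.

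The lower bound rests on work of Demailly and Kollár (2001), Howald (2001) and de Fernex et al. (2004) on singularities of complex polynomial ideals. We transfer their results to a real estimate that is uniform over all configurations of common vectors.

Section 2 states the problem, and Section 3 treats a single common vector. Section 4 establishes the threshold, Section 5 evaluates it, and Section 6 concludes. Proofs are in the appendices.

Throughout, $|\cdot|$ denotes Euclidean norm or cardinality, $\|\cdot\|$ a Hilbert space or operator norm, $t_+:=\max(t,0)$, and $z^\alpha:=\prod_i z_i^{\alpha_i}$. We write $A\lesssim B$ when $A$ is at most a constant times $B$, and $A\asymp B$ when this holds both ways. Constants never depend on the network size or on the query.

## 2. Preliminaries and Problem Statement

Consider a connected network of $J$ nodes. Node $j$ holds examples $(x_{jn},y_{jn})$, $n=1,\dots,N$, with labels in $\{-1,1\}$. A further pair $(\chi,y)$ supplies the query $\chi$. All pairs are independent and identically distributed, with input marginal $\mu$ and regression function $m(x):=\mathbb E\{y\mid\chi=x\}$.

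Let $K$ be a positive semi-definite kernel with $K(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H$. Let $\Gamma\ni\chi$ be the set of common vectors, $C>0$ the penalty, and $M:=JC$. Problem (23) of Forero et al. (2010), divided by $J$, is
$$\min_{w_j\in\mathcal H,\ b\in\mathbb R}\ \frac1J\sum_{j=1}^J\Big[\frac12\|w_j\|^2+M\sum_{n=1}^N\big(1-y_{jn}(w_j(x_{jn})+b)\big)_+\Big]\quad\text{s.t. } w_1=\dots=w_J\text{ on }\Gamma.\tag{2}$$
Their algorithm is an iterative solver for (2), and we study the exact minimizers. The network answers with the sign of the common value $\theta:=w_j(\chi)+b$. The bias may not be unique, and all statements below hold for every minimizer.

The network is *consistent* if $\Pr(\operatorname{sign}\theta\ne y)$ tends to the Bayes risk as $J\to\infty$ with $N$ fixed. Let $G(\theta)$ be the minimum of (2) when $\theta$ is prescribed. Since $G$ is convex,
$$G(\beta)<G(0)\quad\Longrightarrow\quad\text{every optimal $\theta$ has the sign of $\beta$.}\tag{3}$$

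**Example 1** *(Sensor field).* Each of many sensors records its position and whether it detects a contaminant. A user asks about a position $\chi$. It will turn out that agreement at $\chi$ alone suffices for sensors on the ground, whereas sensors spread through a volume of water need three common vectors.

Let $\mathcal H_0$ be the subspace of functions vanishing on $\Gamma$. The constraint in (2) says that $w_j=u+h_j$, with a shared part $u\perp\mathcal H_0$ and private parts $h_j\in\mathcal H_0$. Minimizing over the private parts leaves $\frac12\|u\|^2+\frac1J\sum_j\Phi_j$. With the node index suppressed, the local cost is
$$\Phi:=\min_{h\in\mathcal H_0}\Big\{\frac12\|h\|^2+M\sum_n\big(t_n-y_nh(x_n)\big)_+\Big\},\qquad t_n:=1-y_n(u(x_n)+b).$$

The freedom a node has at $x$ is measured by
$$r(x):=\max\{h(x):\ h\in\mathcal H_0,\ \|h\|\le1\}.$$
Let $\tilde r_n\le r(x_n)$ be the same maximum at $x_n$ when $h$ must also vanish at the node's other examples. Define
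$$W(x):=\min(M,r(x)^{-2}),\qquad \widetilde W_n:=\min(M,\tilde r_n^{-2}),\qquad \ell_r(t):=\min_{s\in\mathbb R}\{s^2/2+M(t-rs)_+\}.$$
The first lemma shows that an example acts as a vote of weight $W$.

**Lemma 1** *For any closed subspace $\mathcal H_0$,*
$$\max_n\ell_{r(x_n)}(t_n)\le\Phi\le N\sum_n\ell_{\tilde r_n}(t_n).\tag{4}$$
*Moreover, for $W=\min(M,r^{-2})$, $y=\pm1$ and all real $t,e,\beta$,*
$$\ell_r(t)\le \tfrac12W(1+t^2),\qquad \ell_r(1-ye-y\beta)-\ell_r(1-ye)\le W\big(-y\beta+|\beta e|+\tfrac12\beta^2\big).\tag{5}$$

**Proof** See Appendix B. ■

The second lemma shows that a class of small total weight is overlooked.

**Lemma 2** *Suppose that at least half of the nodes hold a positive example, and that*
$$\frac1J\sum_{(j,n):\,y_{jn}=-1}\tilde r_{jn}^{-2}<\frac1{128N}.\tag{6}$$
*Then $\theta>0$, whatever the value of $C$.*

**Proof** See Appendix B. ■

## 3. Consensus on the Query Alone

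This section treats $\Gamma=\{\chi\}$, for which $r(x)^2=1-K(x,\chi)^2$. As $J\to\infty$, the expected weight of an example increases to the potential
$$U_\mu(\chi):=\int\frac{d\mu(x)}{1-K(x,\chi)^2}.$$
Examples near the query outvote all others exactly when this integral diverges.

**Theorem 1** *Let $K$ be continuous on a compact metric space $\mathcal X$, with $K(x,x)=1$ and $|K(x,x')|<1$ for $x\ne x'$. Fix $C>0$, $N=1$ and $\Gamma=\{\chi\}$. The network is consistent for every distribution with marginal $\mu$ if and only if $U_\mu=\infty$ $\mu$-almost everywhere.*

**Proof** See Appendix C. ■

A kernel on $\mathbb R^p$ will be called *smooth* if
$$K(x,x')=\kappa\Big(\frac{x-x'}{\sigma}\Big),\qquad \kappa(z)=\int e^{i\omega^Tz}S(\omega)\,d\omega,$$
where $S$ is an even probability density that has all moments and is bounded below by a positive constant near the origin. The Gaussian and inverse multiquadric kernels are examples.

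**Corollary 1** *In the setting of Theorem 1, let $\mathcal X=[0,1]^p$. If $p\le2$, every smooth kernel with a fixed bandwidth $\sigma$ is consistent for all distributions. If $p\ge3$, every kernel allowed by Theorem 1 is inconsistent for some distribution.*

**Proof** See Appendix C. ■

## 4. Consensus on Several Common Vectors

Fix a smooth $\kappa$ and any $N\geq1$. A *design of size $L$* assigns to each $J$ and $\chi$ a penalty $C>0$, a bandwidth $\sigma\in(0,1]$, and a set $\Gamma\ni\chi$ of at most $L$ vectors. It may not use the training data. Any other fixed upper limit on $\sigma$ amounts to a change of units.

Common vectors that cluster at $\chi$ make $r$ vanish there to higher order, which strengthens nearby votes. A lower bound must therefore control every way in which $L$ points can collide. Let $\mathcal P_L$ be the space of real polynomials of degree at most $L$ in $p$ variables, with the Euclidean norm of the coefficients. For a subspace $Z\subset\mathcal P_L$, put
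$$\rho_Z(x):=\max\{f(x):\ f\in Z,\ \|f\|\le1\}.$$
The polynomials vanishing at $L$ given points form a subspace of codimension at most $L$. The next result covers all such subspaces at once.

**Proposition 1** *If $1\le L<L^*(p)$, there is $c\in(2,3)$ such that*
$$\sup_{\operatorname{codim}Z\le L}\ \int_{[0,1]^p}\rho_Z(x)^{-c}\,dx<\infty.$$

**Proof** See Appendix D. ■

For $0<\delta\le1/4$, let $\mathcal D_\delta$ be the following distribution. The input is uniform on the union of $[0,\delta]^p$ and $[0,1]^p\setminus[0,2\delta]^p$. The label is $-1$ on the first set and $+1$ on the second.

**Theorem 2** *If $1\le L<L^*(p)$, there is $\delta>0$ such that, under $\mathcal D_\delta$,*
$$\Pr(\theta>0)\to1\quad\text{as }J\to\infty,$$
*uniformly over $\chi$, over $C>0$, over $\sigma\in(0,1]$, and over $\Gamma\ni\chi$ with $|\Gamma|\le L$. Hence no design of size $L$ is consistent for $\mathcal D_\delta$. The centralized SVM with any fixed $C$ and $\sigma$ is consistent for $\mathcal D_\delta$.*

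**Proof** See Appendix E. ■

**Remark 1** *Placement matters as well as number. Let $p\ge3$, and let the common vectors other than $\chi$ be drawn independently from a bounded density, as in a batch of independent queries. Then no fixed $L$ is consistent for all $\mathcal D_\delta$. This is also proved in Appendix E.*

### 4.1 An Optimal Selection of Common Vectors

Let $\mathcal A=\mathcal A(a)$ attain the minimum in (1). Let $\partial\mathcal A$ be the finite set of coordinatewise minimal elements of $\mathbb N_0^p\setminus\mathcal A$, and put
$$\rho_{\mathcal A}(z):=\max_{\alpha\in\partial\mathcal A}|z^\alpha|,\qquad I:=\int_{|z|\le1}\min\big(M,\rho_{\mathcal A}(z)^{-2}\big)\,dz.$$

**Theorem 3** *Fix $C>0$, and take*
$$\sigma=\min\big(1,I^{-2/(3p)}\big),\qquad \Gamma=\chi+\sigma J^{-2}\mathcal A.$$
*This design has size $L^*(p)$. It is consistent for every smooth $\kappa$, every $N$, and every distribution whose input marginal has a bounded density.*

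**Proof** See Appendix F. ■

Since $\mathcal D_\delta$ has a bounded density, Theorems 2 and 3 give the main result: *a design of size $L$ that is consistent for all bounded input densities exists if and only if $L\ge L^*(p)$.* The threshold depends neither on $\kappa$ nor on $N$.

**Remark 2** *The proof also applies when the nodes agree directly on the derivatives $\partial^\alpha w_j(\chi)$, $\alpha\in\mathcal A$. This keeps the message size and avoids nearly coincident common vectors.*

## 5. Numerical Values

This section evaluates (1). The values are derived analytically, and no simulations are reported.

**Proposition 2** *The values of $L^*(p)$ for $p=1,2,3,4$ are $1,1,3,5$. In general, with $k=\lceil p/2\rceil$,*
$$\frac1p\binom{p+k-1}{p}\le L^*(p)\le\binom{p+k-1}{p}.$$
*In particular, $L^*(p)=(3\sqrt3/2)^{p+O(\log p)}$.*

**Proof** See Appendix G. ■

| $p$ | $L^*(p)$ | Weights $a$ giving the upper value |
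|---|---|---|
| 1 | 1 | $(2)$ |
| 2 | 1 | $(1,1)$ |
| 3 | 3 | $(\frac12,\frac12,1)$ |
| 4 | 5 | equal |
| 5 | between 5 and 16 | $(\frac23,\frac13,\frac13,\frac13,\frac13)$ |
| 8 | between 21 and 165 | equal |
| 13 | between 2,088 and 27,132 | equal |

Table 1: Least number of common vectors that permits consistency.

The optimal design need not treat the coordinates alike. In $\mathbb R^3$ it is a small triangle with a vertex at the query, whereas equal weights would require four points.

## 6. Conclusions

This work found the exact number of common vectors that the nonlinear consensus SVM needs to answer a query consistently in a growing network. The number does not grow with the amount of data. It equals one on the line and in the plane, and it is exponential in the dimension. With fewer common vectors, nodes absorb a small class into their private functions and agree on the wrong label.

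The results concern exact minimizers, fixed local sample sizes and bounded bandwidths. No rate of convergence is claimed, and the total weight of the informative votes may grow only like a power of $\log J$. How the threshold changes when $N$ grows with $J$ is left open.

## Appendix A. Tools from Algebraic Geometry

Let $f=(f_1,\dots,f_q)$ be a vector of polynomials on $\mathbb C^p$. Its *log canonical threshold* $\operatorname{lct}_z(f)$ is the supremum of those $c$ for which $|f|^{-2c}$ is integrable near $z$. It depends only on the ideal $\mathfrak a$ generated by the entries of $f$, and is infinite where $f\neq0$. The *colength* of $\mathfrak a$ is $\dim\mathbb C[z]/\mathfrak a$. We use three known facts.

**(A1)** *Semicontinuity* (Demailly and Kollár, 2001, Theorem 0.2(2) and Proposition 1.2). Let polynomial vectors $f^{(k)}$ of bounded degree converge to $f\not\equiv0$, and let $0<c<\inf_z\operatorname{lct}_z(f)$. Then $\limsup_k\int_B|f^{(k)}|^{-2c}<\infty$ for every compact $B\subset\mathbb C^p$.

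The cited theorem assumes that $\log|f^{(k)}|\to\log|f|$ in $L^1_{\rm loc}$. This holds because these functions are plurisubharmonic, locally uniformly bounded above, and pointwise convergent.

**(A2)** *Monomial degeneration* (Howald, 2001; de Fernex et al., 2004, proof of Theorem 1.1). Let $\mathfrak a$ have colength at most $L$ and vanish at $z$. Then there is a proper monomial ideal $\mathfrak b$ of colength at most $L$ with $\operatorname{lct}_z(\mathfrak a)\ge\operatorname{lct}_0(\mathfrak b)$. Moreover, $\operatorname{lct}_0(\mathfrak b)=\sum_ia_i$ for a positive vector $a$ such that $a^T\alpha\ge1$ for every exponent $\alpha$ of a monomial in $\mathfrak b$.

**(A3)** *Semialgebraic sets* (Basu et al., 2006, Ch. 5 and 11). A family of real sets or functions has *bounded complexity* if its members, or their graphs, are defined by boundedly many polynomial inequalities of bounded degree. Boolean operations, projections and compositions preserve this property. Such sets have cylindrical decompositions into boundedly many cells of bounded complexity. Such a function satisfies a nonzero polynomial equation of bounded degree, and is continuous off the zero set of a nonzero polynomial of bounded degree.

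## Appendix B. Proofs of Lemmas 1 and 2

The lower bound in (4) follows from $y_nh(x_n)\le r(x_n)\|h\|$. For the upper bound, let $h_n$ attain $\tilde r_n$ and take $h=\sum_ny_ns_nh_n$. Then $y_nh(x_n)=\tilde r_ns_n$ and $\|h\|^2\le N\sum_ns_n^2$. Minimizing over the $s_n$ gives (4).

The function $\ell_r$ vanishes for $t\le0$ and has derivative $\min(M,t/r^2)$ for $t>0$. Thus $\ell_r'(t)$ lies between $W$ and $Wt$ for all $t\neq0$. Integrating $\ell_r'(t)\le W\max(1,t)$ and $|\ell_r'(t)-W|\le W|t-1|$ gives (5).

For Lemma 2, consider $u=0$ and $b=1$. Then $t_n=0$ for positive examples and $t_n=2$ for negative ones. For $r\le1$,
$$\ell_r(2)\le\min(2M,2r^{-2})\le2\min(M,1)\,r^{-2}.$$
By (4) and (6), the optimal value of (2) is less than $\min(M,1)/64$.

Now take any feasible point with $\theta\le0$. It satisfies $w_j(x)+b\le2\|w_j\|$ for all $x$. A node with a positive example therefore has either $\|w_j\|\ge1/4$ or a hinge loss of at least $1/2$. Its cost is at least $\min(M,1)/32$ in both cases. The objective is then at least $\min(M,1)/64$, so the point is not optimal.

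## Appendix C. Proofs of Theorem 1 and Corollary 1

Put $d(x,x'):=\sqrt{1-K(x,x')^2}$. This is a multiple of the Hilbert–Schmidt distance between the projections onto $K(\cdot,x)$ and $K(\cdot,x')$. It is therefore a metric, and by compactness it induces the topology of $\mathcal X$. Write $W(x,\chi)=\min(M,d(x,\chi)^{-2})$, and $W\nu(\chi)=\int W(x,\chi)\,d\nu(x)$ for a measure $\nu$.

*Sufficiency.* By assumption, $D:=W\mu(\chi)\to\infty$ for almost every $\chi$. Define $T_Jf:=W(f\mu)/W\mu$. We first show that
$$\mu\{T_J|f|\ge t\}\le\frac4t\int|f|\,d\mu.\tag{7}$$
Inequalities of this kind are known in potential theory (Quinn and Verbitsky, 2018), and we include the short argument.

The set $E$ on the left of (7) is compact, and we may assume that it is nonempty. Since $W$ is continuous and positive, some nonnegative measure $\nu$ on $E$ minimizes $\int W\nu\,d\nu-2\nu(E)$. Its optimality conditions are $W\nu\ge1$ on $E$, with equality on the support of $\nu$.

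Given $x\in\mathcal X$, let $x'$ be a nearest point of this support. Then $d(x',z)\le2d(x,z)$ for all $z$ in the support, so $W\nu(x)\le4W\nu(x')=4$. By the symmetry of $W$,
$$\mu(E)\le\int W\nu\,d\mu=\int W\mu\,d\nu\le\frac1t\int W(|f|\mu)\,d\nu=\frac1t\int|f|\,W\nu\,d\mu,$$
which proves (7).

If $f$ is continuous, then $T_Jf(\chi)\to f(\chi)$ whenever $D\to\infty$, because the weights stay bounded outside any neighborhood of $\chi$. Approximation in $L^1(\mu)$ and (7) give $T_Jm\to m$ in $\mu$-probability.

Let $W_j=W(x_j,\chi)$. Given $\chi$, the averages of $W_j$ and of $W_jy_j$ have variance at most $MD/J=CD$. Hence
$$\frac1{JD}\sum_jW_j\to1,\qquad\frac1{JD}\sum_jW_jy_j\to m(\chi)\qquad\text{in probability.}$$

Let $u=sK(\cdot,\chi)$ and $b=-s$ attain $G(0)$. Comparison with $u=0$, $b=0$ gives $s^2\le\frac2J\sum_jW_j=O_P(D)$. With $e_j=u(x_j)+b$, compactness gives
$$W_j|e_j|\le\frac{|s|}{1+K(x_j,\chi)}\lesssim|s|.$$
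For $N=1$, both inequalities in (4) are equalities. Shifting $b$ by $\beta=m(\chi)$ and applying (5) yields
$$G(\beta)-G(0)\le-\tfrac12m(\chi)^2D+o_P(D).$$
Consistency follows from (3).

*Necessity.* Suppose that $U_\mu<\infty$ on a set of positive measure. At each point $\chi$ of this set, the integral of $d(\cdot,\chi)^{-2}$ over the ball of radius $\delta$ around $\chi$ tends to zero with $\delta$. For some $\delta$, it is at most $1/256$ on a set of positive measure. Choose a subset $B$ of this set with positive measure and diameter at most $\delta$. Then
$$\mu(B)\le\int_Bd(x,\chi)^{-2}\,d\mu(x)\le\frac1{256}\qquad\text{for all }\chi\in B.$$
Label $B$ negative and its complement positive. By the law of large numbers and Lemma 2, each $\chi\in B$ is misclassified with probability tending to one, while the Bayes risk is zero.

*The corollary.* A smooth kernel satisfies the hypotheses of Theorem 1 and has $d(x,x')\lesssim|x-x'|$. Thus $U_\mu(\chi)<\infty$ implies that Euclidean balls of radius $\delta$ around $\chi$ have measure $o(\delta^2)$. For $\mu$-almost every $\chi$, this measure divided by $\delta^p$ has a positive lower limit (Devroye, 1981, Lemma 2.2). For $p\le2$, it follows that $U_\mu=\infty$ almost everywhere.

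Let $p\ge3$. Hausdorff dimension is at least topological dimension (Hurewicz and Wallman, 1941, Ch. VII), so $(\mathcal X,d)$ has Hausdorff dimension at least three. Frostman's lemma for compact metric spaces (Mattila, 1995, Theorem 8.17) gives a probability measure for which all $d$-balls of radius $\delta$ have mass $\lesssim\delta^{5/2}$. Its potential is bounded, and Theorem 1 applies.

## Appendix D. Proof of Proposition 1

The plan is to show that a large real sublevel set forces a large complex sublevel set, which (A1) and (A2) forbid. The next two lemmas provide this transfer. They are in the spirit of the analytic parametrizations of Yomdin (2008).

**Lemma 3** *Fix $\gamma>0$. Let $E\subset(0,1)^p$ have bounded complexity and positive volume. There is a map $\Psi:(0,1)^p\to E$ of bounded complexity such that*
$$\Psi_i(t)=g_i(t_1,\dots,t_{i-1})+\delta_it_i,\qquad\prod_i\delta_i\gtrsim\operatorname{vol}(E)^{1+\gamma},$$
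*where the $\delta_i$ are positive numbers.*

**Proof** For $p=1$, the set $E$ contains an interval of length $\gtrsim\operatorname{vol}(E)$. For $p>1$, (A3) shows that it contains a cell
$$\{(x',x_p):\ x'\in E',\ g_-(x')<x_p<g_+(x')\}$$
of volume $v\gtrsim\operatorname{vol}(E)$. Let $\lambda(\delta)$ be the volume of $E'_\delta:=\{x'\in E':g_+(x')-g_-(x')>\delta\}$, and put $\gamma'=\gamma/(1+\gamma)$.

Since $\int_0^1\lambda(\delta)\,d\delta=v$ and $\int_0^1\gamma'\delta^{\gamma'-1}d\delta=1$, some $\delta\in(0,1)$ satisfies $\lambda(\delta)\ge\gamma'\delta^{\gamma'-1}v$. Equivalently, $\delta\lambda(\delta)^{1+\gamma}\ge(\gamma'v)^{1+\gamma}$. Apply induction to $E'_\delta$ to obtain a map $\Psi'$, and append the coordinate $g_-\circ\Psi'+\delta t_p$. ■

**Lemma 4** *Let $g_k:\Omega\to[-1,1]$ be functions of bounded complexity on an open ball $\Omega\subset\mathbb R^p$. There is a complex ball $\mathbb B$, with real center and $\mathbb B\cap\mathbb R^p\subset\Omega$, to which a subsequence of the $g_k$ extends holomorphically with modulus at most $2$.*

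**Proof** By (A3), $Q_k(t,g_k(t))=0$ for a nonzero squarefree polynomial $Q_k(t,s)$ of bounded degree. There is also a nonzero polynomial $P_k(t)$ of bounded degree with two properties. It is divisible by the leading coefficient and the discriminant of $Q_k$ in $s$, and $g_k$ is continuous where $P_k\ne0$.

Normalize the coefficient vectors of $Q_k$ and $P_k$, and pass to a subsequence with nonzero limits $Q$ and $P$. Choose $t_0\in\Omega$ with $P(t_0)\ne0$ and $Q(t_0,\cdot)\not\equiv0$. Choose $R\in(1,2)$ such that $Q(t_0,\cdot)$ has no root of modulus $R$. For $t$ in a small complex ball $\mathbb B$ around $t_0$ and all large $k$, we then have $P_k(t)\ne0$, and $Q_k(t,\cdot)$ has no root of modulus $R$.

On $\mathbb B$, the roots of $Q_k(t,\cdot)$ are thus everywhere distinct holomorphic functions. By continuity, $g_k$ coincides with one of them on $\mathbb B\cap\mathbb R^p$. This root has modulus at most $1$ at $t_0$, and it never reaches modulus $R$. ■

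*The complex estimate.* Let $Z\subset\mathcal P_L$ have codimension at most $L$, and let $\mathfrak a$ be the complex ideal it generates. Let $V_k$ be the image in $\mathbb C[z]/\mathfrak a$ of the polynomials of degree at most $k$. Since $\dim V_L\le L$, one of the inclusions $0\subset V_0\subset\dots\subset V_L$ is an equality. Multiplying by the variables shows that the chain is constant from that point on. Hence $\mathfrak a$ has colength at most $L$.

Take $\mathfrak b$ and $a$ from (A2) at any zero of $\mathfrak a$. If $\sum_ia_i\le2$, then $\mathcal A(2a/\sum_ia_i)$ consists of exponents of monomials outside $\mathfrak b$. This would give $L^*(p)\le L$. Therefore $\operatorname{lct}_0(\mathfrak b)>2$. There are finitely many monomial ideals of colength at most $L$, so there is $c_0>2$ with $\operatorname{lct}_z(\mathfrak a)\ge c_0$ for all $Z$ and $z$.

*The real estimate.* Fix $2<c_1<c_2<c_0$, and put $1+\gamma=c_2/c_1$. We claim that, uniformly in $Z$ and $\varepsilon>0$,
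$$\operatorname{vol}\{x\in(0,1)^p:\ \rho_Z(x)<\varepsilon\}\lesssim\varepsilon^{c_1}.\tag{8}$$
Otherwise there are $Z_k$ and $\varepsilon_k$ whose sublevel sets $E_k$ satisfy $\operatorname{vol}(E_k)/\varepsilon_k^{c_1}\to\infty$. Let the vector $f^{(k)}$ list an orthonormal basis of $Z_k$, so that $\rho_{Z_k}=|f^{(k)}|$. Along a subsequence, $f^{(k)}$ converges to an orthonormal basis of a subspace of codimension at most $L$.

Lemma 3 gives maps $\Psi^{(k)}$ into $E_k$ with constant Jacobians $\Delta_k\gtrsim\operatorname{vol}(E_k)^{1+\gamma}$. Apply Lemma 4 in turn to each entry of $\Psi^{(k)}$ and of $\varepsilon_k^{-1}f^{(k)}\circ\Psi^{(k)}$. Along a further subsequence, all these functions extend to one complex ball $\mathbb B$ with modulus at most $2$.

By the identity theorem, the extended $\Psi^{(k)}$ retains its triangular form and satisfies $|f^{(k)}\circ\Psi^{(k)}|\lesssim\varepsilon_k$ on $\mathbb B$. It is therefore injective, and its image has $2p$-dimensional volume $\Delta_k^2\operatorname{vol}(\mathbb B)$. The images lie in a fixed polydisc. Fact (A1) with exponent $c_2$ now gives $\Delta_k^2\varepsilon_k^{-2c_2}\lesssim1$ for large $k$. Thus $\operatorname{vol}(E_k)\lesssim\varepsilon_k^{c_1}$, a contradiction.

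Integrating (8) proves the proposition for any $c$ with $2<c<\min(c_1,3)$.

## Appendix E. Proof of Theorem 2

*Test functions.* Rescale the inputs so that the bandwidth is one, and call them $z_n$. The space $\mathcal H$ consists of the real functions $h(z)=\int e^{i\omega^Tz}\hat h(\omega)\,d\omega$ with $\|h\|^2=\int|\hat h|^2/S<\infty$. Each of them vanishes at infinity and has Lipschitz constant $\lesssim\|h\|$.

Fix a real Schwartz function $\zeta$ with $\zeta(0)=1$ whose Fourier transform is supported in a ball around the origin where $S$ is bounded below. For a polynomial $f$, let $[f]_z$ be the sum of the absolute values of its Taylor coefficients at $z$. This quantity is submultiplicative. If $f$ has bounded degree, then $f\,\zeta(\cdot-z)$ lies in $\mathcal H$, has norm $\lesssim[f]_z$, and equals $f(z)$ at $z$.

There is an affine function equal to $1$ at $z_n$ and $0$ at $z_k$ for which $[\,\cdot\,]_{z_n}\lesssim\max(1,|z_n-z_k|^{-1})$. Multiplying $f$ by these functions gives
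$$\tilde r_n\gtrsim\frac{|f(z_n)|}{[f]_{z_n}}\prod_{k\ne n}\min(1,|z_n-z_k|),\tag{9}$$
provided that every smooth multiple of $f$ in $\mathcal H$ belongs to $\mathcal H_0$.

*The network.* Since $L^*(1)=L^*(2)=1$, we have $p\ge3$. Under $\mathcal D_\delta$, the rescaled input has density at most $2\sigma^p$, and its support is covered by at most $(2/\sigma)^p$ unit cubes.

On each cube, move the origin to its lowest corner, and let $Z\subset\mathcal P_L$ consist of the polynomials vanishing at the rescaled common vectors. For $z_n$ in this cube, (9) gives
$$\tilde r_n\gtrsim\rho_Z(z_n)\prod_{k\ne n}\min(1,|z_n-z_k|).$$
Take $c$ from Proposition 1. Since $c<3\le p$, each factor $\max(1,|z_n-z_k|^{-c})$ has bounded expectation given $z_n$. Summing over the cubes gives $\mathbb E\{\tilde r_n^{-c}\}\lesssim1$, uniformly in $\Gamma$, $\sigma$ and $\delta$. By Hölder's inequality,
$$\mathbb E\{\tilde r_n^{-2}\,\mathbf 1(y_n=-1)\}\lesssim\delta^{p(1-2/c)}.\tag{10}$$

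Choose $\delta$ so that the left side of (6) has mean at most $1/(256N)$. That side is an average of $J$ independent variables with uniformly bounded moments of order $c/2>1$. The weak law of large numbers therefore holds uniformly. Also, at least half of the nodes hold a positive example with probability tending to one. Lemma 2 gives the first assertion.

*The centralized SVM.* The functions $f\,\zeta(\varepsilon\,\cdot)$ belong to $\mathcal H$ and converge to the polynomial $f$ on compact sets as $\varepsilon\to0$. By the Weierstrass theorem, some $w_0\in\mathcal H$ has margin at least one on the whole support of $\mathcal D_\delta$.

The optimal centralized cost is thus at most $\frac12\|w_0\|^2$. Hence the solution has a bounded Lipschitz constant and a bounded total hinge loss. An error at $\chi$ would force a loss of at least $1/2$ on every example in a fixed neighborhood of $\chi$. The number of these examples tends to infinity, so the error probability tends to zero.

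*Remark 1.* In (9), take for $f$ a product of affine factors, one for each common vector. Taking expectations over the random common vectors as well gives (10) with $c=5/2$, for every fixed $L$ and $\chi$. For small $\delta$ and large $J$, Markov's inequality shows that Lemma 2 applies with probability at least $1/2$.

## Appendix F. Proof of Theorem 3

Use the coordinates $z=(x-\chi)/\sigma$. The bandwidth becomes one, the query is the origin, and $\Gamma=\tau\mathcal A$ with $\tau=J^{-2}$. Let $\mu'$ be the input density, so that each $z_n$ has density $\lesssim\sigma^p$ given $\chi$. The feature map $\phi(z)=\kappa(\cdot-z)$ is infinitely differentiable as a map into $\mathcal H$.

**Step 1: From values to derivatives.** Let $\Pi_\tau$ be the orthogonal projection onto the span of $\phi(\tau\alpha)$, $\alpha\in\mathcal A$. Let $\Pi_0$ be the projection onto the span of $\partial^\alpha\phi(0)$, $\alpha\in\mathcal A$.

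The set $\mathcal A$ is closed under decreasing coordinates. Hence the first span is also spanned by forward difference quotients, which equal $\partial^\alpha\phi(0)+O(\tau)$. The derivatives are linearly independent, as testing against the functions $f\zeta$ shows. Therefore $\|\Pi_\tau-\Pi_0\|\lesssim\tau$.

Define $G_0$ like $G$, but with the constraint that the $\Pi_0w_j$ agree. For $|\theta|\le1$, both functions are at most $2NM$, as one sees by taking $w_j=0$.

Let $\Pi,\Pi'$ be the two projections in either order. Suppose the $w_j$ are optimal for $\Pi$ at this $\theta$, and let $\bar w$ be their mean. The functions $w_j'=w_j-\Pi'(w_j-\bar w)$ are feasible for $\Pi'$. They have the same value at the origin and no larger sum of squared norms. Since $\Pi(w_j-\bar w)=0$, they also satisfy $\|w_j'-w_j\|\lesssim\tau\|w_j-\bar w\|$. It follows that
$$\sup_{|\theta|\le1}|G(\theta)-G_0(\theta)|\lesssim\tau M^{3/2}\to0.\tag{11}$$
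From now on, $\mathcal H_0$ is the kernel of $\Pi_0$, and the quantities of Section 2 refer to this subspace.

**Step 2: The weights.** Put $\psi(z)=\phi(z)-\Pi_0\phi(z)$, so that $r(z)=\|\psi(z)\|$. Its derivatives indexed by $\mathcal A$ vanish at the origin. Taylor's formula gives
$$\psi(z)=\sum_{\alpha\in\partial\mathcal A}z^\alpha\psi_\alpha(z)$$
with continuous $\mathcal H$-valued functions $\psi_\alpha$. Together with $r\le1$, this bounds $r$ from above.

For a lower bound, use (9) with a monomial whose exponent lies in $\partial\mathcal A$. Inside the unit ball, take one attaining $\rho_{\mathcal A}$. Outside, take the pure power of the largest coordinate. We obtain
$$r(z)\asymp\min(1,\rho_{\mathcal A}(z)),\qquad\tilde r_n\gtrsim r(z_n)\prod_{k\ne n}\min(1,|z_n-z_k|).\tag{12}$$
The expansion of $\psi$ now also shows that the unit vectors $\psi(z)/r(z)$, $0<|z|\le1$, lie in a compact subset of $\mathcal H_0$.

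For small $s$, the box $\{|z_i|\le s^{a_i}\text{ for all }i\}$ has volume $2^ps^2$, and $\rho_{\mathcal A}\le s$ on it. These boxes shrink to the origin, so $\rho_{\mathcal A}^{-2}$ is not integrable there. Consequently $I\to\infty$, $\sigma\to0$, and
$$D:=\sigma^p\int_{|z|\le1}W(z)\,dz\asymp I^{1/3}\to\infty.$$

On the other hand, the minimality of $\mathcal A$ implies
$$\int_{|z|\le1}|z|^2\rho_{\mathcal A}(z)^{-2}\,dz<\infty.\tag{13}$$
This is clear if $|\mathcal A|=1$. Otherwise let $L=|\mathcal A|-1$, and let $\mathbf e_i$ be the $i$-th unit vector. The monomials in $\mathcal P_L$ whose exponents satisfy $\alpha+\mathbf e_i\notin\mathcal A$ span a subspace $Z$ of codimension at most $L$. On $[0,1]^p$ we have $|z_i|\rho_Z(z)\lesssim\rho_{\mathcal A}(z)$. Proposition 1 and symmetry give (13).

**Step 3: Crowded nodes.** Put $z_0=0$ and fix $R\ge1$. Call a node *crowded* if at least two pairs among its points $z_0,\dots,z_N$ are within distance $R$. We claim that, uniformly in $\chi$,
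$$\mathbb E\{\widetilde W_n\}\lesssim D,\qquad\mathbb E\{\widetilde W_n\,\mathbf 1(\text{crowded})\}\to0.\tag{14}$$

Let $v_1,\dots,v_k$ be the displacements from $z_n$ to those other points among $z_0,\dots,z_N$ that lie within distance one of it. List $z_0$ first if it occurs. If $k=0$, then $\widetilde W_n\lesssim1$. Otherwise (12) and the inequality $\rho_{\mathcal A}(v)\le|v|$ for $|v|\le1$ give
$$\widetilde W_n\lesssim\min\Big(M,\ \rho_{\mathcal A}(v_1)^{-2}\prod_{l\ge2}|v_l|^{-2}\Big).\tag{15}$$

The cases $k\le1$ contribute $O(1+\sigma^pI)=O(D)$ to the first expectation. The differences belonging to two distinct pairs have joint density $\lesssim\sigma^{2p}$. So, for fixed $R$, these cases contribute $O(\sigma^{2p}I)=o(1)$ to the second expectation.

For $k\ge2$ and each choice of indices, the displacements have joint density $\lesssim\sigma^{2p}=I^{-4/3}$. It thus suffices to bound $\widetilde W_n$ by a function whose integral over $|v_1|,\dots,|v_k|\le1$ is $O(I^{7/6})$.

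- For $p\ge3$, the right side of (15) has integral $O(I)$, since $|v|^{-2}$ is locally integrable.

- For $p=1$, we have $I\asymp M^{1/2}$. The right side of (15) is at most $M^{7/12}\prod_l|v_l|^{-5/6}$, whose integral is $O(I^{7/6})$.

- For $p=2$, we have $\mathcal A=\{0\}$, so $z_0$ plays the same role as the other points. Reorder so that $|v_1|\le\dots\le|v_k|$, and let $\varphi$ be the angle between $v_1$ and $v_2$. A single affine function equals $1$ at $z_n$ and vanishes at both $z_n+v_1$ and $z_n+v_2$. Its gradient has norm at most $2/(|v_1||\sin\varphi|)$. Using it in the test function replaces $|v_2|^{-2}$ in (15) by $|\sin\varphi|^{-2}$. The smaller of these two factors is at most $|v_2|^{-3/2}|\sin\varphi|^{-1/2}$. Since $|v_2|^{1/2}\le\prod_{l\ge2}|v_l|^{1/(2N)}$,
$$\widetilde W_n\lesssim\min(M,|v_1|^{-2})\,|\sin\varphi|^{-1/2}\prod_{l\ge2}|v_l|^{-2+1/(2N)}.$$
The integral of this bound is $O(I)$.

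This proves (14).

**Step 4: Shifting the bias.** Let $u$, $b$ and $h_j$ attain $G_0(0)$, and put $e=u+b=u-u(0)$. Comparison with $u=0$, $b=0$, using Lemma 1 and (14), gives
$$\|u\|^2+\frac1J\sum_j\|h_j\|^2=O_P(D).\tag{16}$$
Also, $|e(z)|\lesssim\|u\|\min(1,|z|)$. Replace $b$ by $b+\beta$ with $\beta=m(\chi)/2$, and let $\Delta_j$ be the resulting change in $\Phi_j$. Then
$$G_0(\beta)-G_0(0)\le\frac1J\sum_j\Delta_j.$$
We split this sum among three kinds of nodes. Below, $q_n\in\mathcal H_0$ is the function of norm $1/\tilde r_n$ that equals $1$ at $z_n$ and $0$ at the node's other examples.

*Crowded nodes.* Lemma 1 gives $\Delta_j\lesssim(1+\|u\|^2)\sum_n\widetilde W_{jn}$. By (14) and (16), their total contribution is at most $o_P(D)$.

*Uncrowded nodes with no example in the unit ball.* At most one pair of examples is within distance one. Number the examples so that $z_1$ belongs to this pair if it exists. The function $q_0=\psi(z_1)/r(z_1)^2$ has bounded norm and equals $1$ at $z_1$. For $n\ge2$,
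$$|1-q_0(z_n)|\lesssim\min(1,|z_n-z_1|)\lesssim\tilde r_n.$$
Hence $q=q_0+\sum_{n\ge2}(1-q_0(z_n))q_n$ has bounded norm and equals $1$ at every example of the node.

Replacing $h_j$ by $h_j-\beta q$ cancels the effect of the shift on all hinge losses. Thus $\Delta_j\lesssim1+\|h_j\|$, and these nodes contribute at most $O_P(\sqrt D)$.

*Uncrowded nodes with an example $z_1$ in the unit ball.* Call these nodes *informative*. Their only pair within distance $R$ is $(z_0,z_1)$. For $n\ge2$ we therefore have $|z_n|>R$ and $\|q_n\|\lesssim1$.

Let $h=\psi(z_1)/r(z_1)$. By the compactness in Step 2, $h(z_n)\to0$ uniformly as $R\to\infty$. The function $h-\sum_{n\ge2}h(z_n)q_n$ equals $r(z_1)$ at $z_1$ and vanishes at the other examples. Given $\varepsilon\in(0,1)$, we can therefore fix $R$ so that $\tilde r_1\ge r(z_1)/(1+\varepsilon)$ at all informative nodes. This gives $\ell_{\tilde r_1}\le(1+\varepsilon)^2\ell_{r(z_1)}$.

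After the shift, fit the first example with the optimal multiple of $q_1$. Fit the others exactly with multiples of the $q_n$, whose sum has norm $\lesssim1+\|u\|$. Since $\|f+g\|^2\le(1+\varepsilon)\|f\|^2+(1+1/\varepsilon)\|g\|^2$, the new local cost is at most
$$(1+\varepsilon)^3\,\ell_{r(z_1)}\big(1-y_1e(z_1)-y_1\beta\big)+O\big((1+\|u\|^2)/\varepsilon\big).$$
The old cost is at least $\ell_{r(z_1)}(1-y_1e(z_1))$ by (4). Applying (5) and $2|\beta e|\le\beta^2+e^2$ gives
$$\Delta_j\le W(z_1)\big[\beta^2-y_1\beta+O(\varepsilon)\big]+O\big(\|u\|^2\,W(z_1)|z_1|^2\big)+O\big((1+\|u\|^2)/\varepsilon\big),\tag{17}$$
with constants independent of $\varepsilon$ and $R$.

The fraction of informative nodes is $O_P(\sigma^p)$. By (13), the sum of $W(z_1)|z_1|^2$ over them is $O_P(J\sigma^p)$. The last two terms of (17) thus contribute $O_P(\sigma^pD/\varepsilon)=o_P(D)$.

**Step 5: Counting the votes.** We claim that
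$$\frac1{JD}\sum_{j\text{ informative}}W(z_{j1})\,y_{j1}\to N\mu'(\chi)m(\chi)\quad\text{in probability}.$$
By (14), we may instead sum over all examples in the unit ball. Given $\chi$, the resulting quantity has variance $\lesssim M/(JD)\to0$. Its mean is $N$ times a weighted average of $(\mu'm)(\chi+\sigma z)$ over $|z|\le1$, with weights independent of $\chi$. Translation is continuous in $L^1(\mathbb R^p)$ and $\mu'$ is bounded, so the claim follows. The same argument without the labels gives the limit $N\mu'(\chi)$.

Combining these limits with Step 4 and (11) yields, for every fixed $\varepsilon$,
$$\frac{G(\beta)-G(0)}{D}\le N\mu'(\chi)\Big(-\frac{m(\chi)^2}{4}+O(\varepsilon)\Big)+o_P(1).$$
Here $\varepsilon$ is arbitrary and $\mu'(\chi)>0$ almost surely. By (3), the probability that $m(\chi)\ne0$ and $\theta\,m(\chi)\le0$ tends to zero. This is Bayes consistency.

## Appendix G. Proof of Proposition 2

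Every $\mathcal A(a)$ contains the origin, and it contains $\mathbf e_i$ exactly when $a_i<1$. Table 1 gives the upper bounds for $p\le4$.

For $p=3$, at least two weights must be below one, so $|\mathcal A(a)|\ge3$. For $p=4$, at least three weights must be below one. If $|\mathcal A(a)|=4$, these three weights are at least $1/2$ and the fourth is at least $1$. Their sum then exceeds $2$, which is impossible.

Equal weights give the set of exponents of total degree at most $k-1$, which proves the general upper bound. For the lower bound, observe that
$$|\mathcal A(a)|\ge\sum_{\alpha\in\mathbb N_0^p}(1-a^T\alpha)_+.$$
The right side is convex and symmetric in $a$, so it is smallest at equal weights. There, each exponent of total degree at most $k-1$ contributes at least $1/p$. Stirling's formula gives the growth rate.
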